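# Second-Order Online Optimization: The Critical Speed for Dynamic Regret of Strongly Convex and Smooth Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider losses that are $\mu$-strongly convex and $L$-smooth, with $L_H$-Lipschitz Hessians. Chang and Shahrampour (2020) analyze an optimistic online Newton method for such losses, assuming that the minimizer moves by at most $\mu/(2L_H)$ per round. We ask whether a speed limit of this kind applies to every method that sees one gradient and one Hessian per round. It does, and in high dimension the limit is exactly $\delta_*=2\mu/(\sqrt3L_H)$. Let $\kappa=L/\mu$. At any fixed fraction of $\delta_*$, the optimal coefficient of the squared path-length $C^*_{2,T}$ in the dynamic regret is $\Theta(L)$. At $\delta_*$ it is $\Theta(L\sqrt\kappa)$. At any fixed larger multiple of $\delta_*$ it is $\Theta(L\kappa)$, which gradient descent attains without Hessians. We determine the coefficient up to absolute constants for all speeds and condition numbers, including the transition window. We also extend the quartic path-length bound for optimistic Newton updates to all speeds below $\delta_*$ and all starting points.

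## 1 Introduction

In unconstrained online optimization, a learner picks $x_t\in\mathbb R^n$ in each round $t\in[T]$ and then pays $f_t(x_t)$. Writing $x_t^*$ for the minimizer of $f_t$, the dynamic regret and the path-length of order $p$ are
$$\mathbf{Reg}^d_T\triangleq\sum_{t=1}^T \big(f_t(x_t)-f_t(x_t^*)\big),\qquad C^*_{p,T}\triangleq\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|^p .$$

For strongly convex and smooth losses, Chang and Shahrampour [1] use Hessians in two ways. Their heavily regularized Newton method has regret $O(C^*_{2,T})$ however fast the minimizer moves, but the coefficient grows with $\kappa$. Their optimistic online Newton method (OON) takes full Newton steps, whose accuracy does not depend on $\kappa$. However, it needs a good starting point and $\|x_t^*-x_{t-1}^*\|\le\mu/(2L_H)$. This raises a question:

*How fast can the minimizer move before Hessians stop helping?*

Let $\delta>0$ bound the movement per round, and put
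$$\delta_*\triangleq\frac{2\mu}{\sqrt3\,L_H},\qquad \sigma\triangleq\min\{\delta/\delta_*,\,2\}.$$
Let $\Gamma$ be the positive solution of
$$\frac1\Gamma=1-\sigma+\frac\Gamma\kappa. \tag{1}$$
Then $0.6\le\Gamma\le2\kappa$, and within a factor of two,
$$\Gamma\asymp\begin{cases}1/(1-\sigma),&\sigma\le1-\kappa^{-1/2},\\ \sqrt\kappa,&|\sigma-1|\le\kappa^{-1/2},\\ (\sigma-1)\kappa,&\sigma\ge1+\kappa^{-1/2}.\end{cases}$$

We prove three results.

- With one gradient and one Hessian per round, regret $O\big(L\Gamma(\|x_1-x_1^*\|^2+C^*_{2,T})\big)$ is attainable in every dimension. The main tool is a contraction estimate for regularized Newton steps with the sharp constant $\sqrt3/2$ (Section 3.2).
- The quartic path-length guarantee of OON can be obtained for every $\delta<\delta_*$, from any starting point (Section 3.3).
- In high dimension, every randomized learner has regret $\Omega(L\Gamma T\delta^2)$ against an oblivious adversary. So $L\Gamma$ is the optimal coefficient, and $\delta_*$ is the exact threshold (Section 4).

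The proofs are in the appendix.

## 2 Related Literature

Table 1 lists the closest regret bounds.

**Table 1.** Dynamic regret bounds, omitting terms due to initialization.

| Reference | Information per round | Restriction | Regret |
|---|---|---|---|
| [2] | one gradient | any speed | $O(C^*_{1,T})$ |
| [3] | $O(\kappa)$ gradients | any speed | $O(LC^*_{2,T})$ |
| [1] | one gradient | any speed | $O(L\kappa^3C^*_{2,T})$ |
| [4] | gradient, Hessian | $\delta\le\mu/(6L_H)$, local start | $O(C^*_{1,T})$ |
| [1] | gradient, Hessian, predictions | $\delta\le\mu/(2L_H)$, local start | $O(C^*_{4,T}+D'_T)$ |
| **This work** | gradient, Hessian | any speed | $\Theta(L\Gamma C^*_{2,T})$ |
| **This work** | gradient, Hessian, predictions | $\delta<\delta_*$, any start | $O(C^*_{4,T}+D'_T)$ |

Here $D'_T$ is a prediction error, defined in Section 3.3. Zhang et al. [3] introduce the squared path-length and prove an $\Omega(LC^*_{2,T})$ lower bound. Zhao and Zhang [5] show that the method of [3] also adapts to the variation of the function values.

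The closest works are [1] and that of Lesage-Landry, Taylor and Shames [4], which does not need convexity. Both keep the iterates in the region where Newton's method converges quadratically. For $\delta\le\mu/(2L_H)$, the lemmas of [1] readily give the coefficient $O(L)$ for the plain Newton method. Neither paper shows that a speed limit is necessary. As $\delta$ approaches $\delta_*$, our lower bound forces the learner far outside that region when $\kappa$ is large.

Madden, Becker and Dall'Anese [6] study the distance to the minimizer for first-order methods. They obtain order $\kappa\delta$ for online gradient descent (OGD), and order $\sqrt\kappa\,\delta$ when old losses may be queried again. Here, as in [1], only the current loss is queried.

**Static second-order optimization.** Treating a regularized Newton step as an inexact proximal step is standard; see Monteiro and Svaiter [7], and Mishchenko [8] for global rates of regularized Newton. Inequality (7) below is of this kind. Rubbens et al. [9] obtain tight analyses of Newton-type methods for univariate functions, whereas our constant comes from a two-dimensional configuration.

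Arjevani, Shamir and Shiff [10] prove oracle lower bounds for a fixed function with Lipschitz Hessian. Our lower bound borrows three known devices:

- revealing one direction per query and flattening the function near the query [11, 10];
- keeping the possible minimizers on a sphere [12];
- using random rotations against randomized learners [13].

The new ingredient is a convex function that hides a direction at the best rate the Lipschitz constant allows.

## 3 Main Results

### 3.1 Preliminaries

**Definition 1.** The class $\mathcal F$ consists of the twice differentiable $f:\mathbb R^n\to\mathbb R$ such that, for all $x,y$,
$$\mu I\preceq\nabla^2f(x)\preceq LI,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le L_H\|x-y\|.$$

In [1] the last condition is stated with $y$ equal to the minimizer. We take the usual two-point form, which is the one used in the Newton estimate of that paper.

**Definition 2.** A sequence $f_1,\dots,f_T\in\mathcal F$ has *speed* $\delta$ if $\|x_t^*-x_{t-1}^*\|\le\delta$ for $2\le t\le T$.

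The learner knows $\mu,L,L_H,\delta$. After playing $x_t$, it observes $f_t(x_t)$, $\nabla f_t(x_t)$ and $\nabla^2f_t(x_t)$.

### 3.2 Dynamic Regret Bound for Online Regularized Newton (ORN)

We first determine how much regularization makes a Newton step approach the minimizer.

**Lemma 1.** Let $f\in\mathcal F$ have minimizer $y$. Let $\lambda>0$ and $\gamma(\lambda)\triangleq\min\{\lambda/(8L),1/64\}$, and suppose that
$$\tfrac{\sqrt3}2L_H\|x-y\|\le\lambda\,(1+\gamma(\lambda)).$$
Then $z=x-(\nabla^2f(x)+\lambda I)^{-1}\nabla f(x)$ satisfies
$$\|z-y\|\le\Big(1-\frac\mu{\lambda+3\mu}\Big)\|x-y\|.$$

At distance $R$, the choice $\lambda=\frac{\sqrt3}2L_HR$ gains at least $\delta_*R/(R+3\delta_*)$, which tends to $\delta_*$ as $R$ grows. This explains the threshold. The small term $\gamma(\lambda)$ determines the behavior near it.

ORN is the preconditioned gradient method of [1] with unit step size and a choice between two regularized Hessians. The test between them prevents long steps that make little progress.

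> **Algorithm 1: Online Regularized Newton (ORN)**
>
> **Require:** $x_1\in\mathbb R^n$, regularization $\zeta$, radius $B$. Set $\alpha=\mu/(\zeta+3\mu)$.
>
> For $t=1,\dots,T$:
> 1. Play $x_t$, and observe $g_t=\nabla f_t(x_t)$ and $H_t=\nabla^2f_t(x_t)$.
> 2. Set $\lambda_t=2\zeta$ if $\|(H_t+2\zeta I)^{-1}g_t\|^2\ge5\alpha B^2$, and $\lambda_t=\zeta$ otherwise.
> 3. Set $x_{t+1}=x_t-(H_t+\lambda_tI)^{-1}g_t$.

**Theorem 2.** Suppose that the sequence has speed $\delta$ and that $\|x_1-x_1^*\|\le B\triangleq(8\Gamma+3)\delta$.

1. If $64\Gamma\le\kappa$, then ORN with $\zeta=8\mu\Gamma$ satisfies $\|x_t-x_t^*\|\le B$ for all $t$, and
$$\mathbf{Reg}^d_T\le200L(8\Gamma+3)\big(\|x_1-x_1^*\|^2+C^*_{2,T}\big).$$
2. If $64\Gamma>\kappa$, then OGD with step size $1/(2L)$ satisfies the same regret bound.

Part 2 is a routine estimate, included to cover all parameters. In part 1, for fixed $\sigma<1$, the regularization is of order $\mu$. The corresponding corollary of [1] requires regularization of order $L\kappa^2$.

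Below the critical speed, the condition on $x_1$ can be removed.

**Corollary 3.** Let $\delta<\delta_*$, let $x_1$ be arbitrary, and put $\bar B=6\delta_*/(1-\sigma)$. Run round $t$ of ORN with radius $B_t$ and regularization $\zeta_t=\mu B_t/\delta_*$, where
$$B_1=\max\{\bar B,\|g_1\|/\mu\},\qquad B_{t+1}=\max\{\bar B,\,B_t-(1-\sigma)\delta_*/2\}.$$
Then $\|x_t-x_t^*\|\le B_t$ for all $t$. For a constant $K$ independent of $T$,
$$\mathbf{Reg}^d_T\le K+O\Big(\frac L{1-\sigma}+\frac\mu{(1-\sigma)^2}\Big)C^*_{2,T}.$$

### 3.3 Improved Dynamic Regret Bound for Optimistic Updates

OON maintains an auxiliary Newton sequence and plays a predicted Newton step from it. We replace the auxiliary sequence by the iterates $\hat x_t$ of Corollary 3, so that $f_t$ is queried at $\hat x_t$. Given predictions $M_t$ of $\nabla^2f_t(\hat x_t)$ and $m_t$ of $\nabla f_t(\hat x_t)$, the learner plays $x_t=\hat x_t-M_t^{-1}m_t$. Following [1], define
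$$D'_T\triangleq\sum_{t=1}^T\big\|M_t^{-1}m_t-\nabla^2f_t(\hat x_t)^{-1}\nabla f_t(\hat x_t)\big\|^2 .$$

**Corollary 4.** For every $\delta<\delta_*$ and every starting point, there is a constant $K$ independent of $T$ such that
$$\mathbf{Reg}^d_T\le K+LD'_T+L\Big(\frac{L_H}{2\mu}\Big)^2\Big(\frac9{1-\sigma}\Big)^4C^*_{4,T}.$$

This removes the local starting condition of [1] and enlarges the range of speeds by the factor $4/\sqrt3$.

## 4 Dynamic Regret Lower Bound for Second-Order Methods

**Theorem 5.** There are an absolute constant $c>0$ and integers $n_0,T_0$, depending only on $\kappa$ and $\sigma$, with the following property. For all $n\ge n_0$ and $T\ge T_0$, there is a distribution over sequences of speed $\delta$ with $\|x_1^*\|\le\delta$ under which every learner, randomized or not, has
$$\mathbb E\,\mathbf{Reg}^d_T\ge cL\Gamma\,T\delta^2,\qquad \mathbb E\sum_{t=1}^T\|x_t-x_t^*\|^2\ge c\,\Gamma^2\,T\delta^2 .$$

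These sequences satisfy $\|x_1^*\|^2+C^*_{2,T}\le T\delta^2$. Hence Theorem 2, with $x_1=0$, is optimal up to an absolute constant.

**Corollary 6.** Starting within $\delta$ of $x_1^*$, a learner can bound $\|x_t-x_t^*\|$ uniformly in $t$, $n$ and $L$ if and only if $\delta<\delta_*$.

*Proof.* Corollary 3 with $B_1=\bar B$ gives the bound for $\delta<\delta_*$, since its proof only needs $B_1\ge\max\{\bar B,\|x_1-x_1^*\|\}$. For $\delta\ge\delta_*$, equation (1) gives $\Gamma\ge\sqrt\kappa$, and Theorem 5 applies. ∎

In particular, the constant $\sqrt3/2$ in Lemma 1 cannot be lowered, since a smaller constant would give such a bound at speed $\delta_*$.

### 4.1 Comparison with Gradient Descent

OGD attains the coefficient $4L\kappa$ at every speed. For $\sigma>1$, equation (1) gives $\Gamma\ge(\sigma-1)\kappa$. So at any fixed multiple of $\delta_*$ greater than one, no use of the Hessians improves on OGD by more than a constant factor.

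The transition is abrupt. For $\kappa=10^4$, the speeds $0.9\delta_*$, $\delta_*$ and $1.1\delta_*$ give $\Gamma\approx10$, $100$ and $1010$.

## 5 Discussion of the Feedback Model

In the proof of Theorem 5, with probability at least one half per block, the loss is exactly quadratic near every action until the learner plays a very distant point. The bound therefore also holds if all higher derivatives at the action are revealed wherever they exist.

The theorem does require high dimension and feedback at the action. It does not cover learners that receive predictions, so we do not claim that the speed range in Corollary 4 is optimal.

## 6 Concluding Remarks

The speed restriction in online Newton methods belongs to the problem itself. One Hessian per round removes the condition number from the dynamic regret exactly when the speed is below $2\mu/(\sqrt3L_H)$, and equation (1) describes the whole transition. We leave open how the threshold changes with several queries per round, and what the optimal coefficient is in fixed dimension.

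## 7 Appendix

Throughout, $\rho\triangleq\sqrt3/4$. If $m$ is the second-order Taylor polynomial of $f\in\mathcal F$ at $x$, then
$$|f(w)-m(w)|\le\tfrac{L_H}6\|w-x\|^3,\qquad\|\nabla f(w)-\nabla m(w)\|\le\tfrac{L_H}2\|w-x\|^2. \tag{2}$$

### Proof of Lemma 1

The idea is to estimate the slope of $f$ along the line from $z$ to $y$ by a difference of two function values. This replaces the constant $1/2$ in the gradient bound of (2) by $\rho$.

Write $H=\nabla^2f(x)$, $h=z-x$, $R=\|x-y\|$, $r=\|z-y\|$, $\gamma=\gamma(\lambda)$ and $\alpha=\mu/(\lambda+3\mu)$. Then $\alpha<1/3$, $\lambda\alpha\le\mu$ and $2\rho L_HR\le(1+\gamma)\lambda$. The case $R=0$ is trivial. Suppose for a contradiction that $r>(1-\alpha)R>0$.

Let $e=(y-z)/r$, and decompose
$$h=be'+ae,\qquad y-x=be'+de,$$
where $b\ge0$ and $e'\perp e$ is a unit vector (take $e'=0$ if $b=0$). Then $r=d-a$, $R^2=b^2+d^2$, and $a\le R-r<\alpha R$. We will prove
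$$\mu r-\lambda a\le\lambda(R-d)+2\mu\alpha R. \tag{3}$$
This says $\mu r\le\lambda(R-r)+2\mu\alpha R$. Together with $r>(1-\alpha)R$, it gives $\mu<(\lambda+3\mu)\alpha=\mu$, the desired contradiction.

**A basic inequality.** Put $w(\xi)=x+be'+\xi e$ and $F(\xi)=f(w(\xi))$. Since $\nabla m(z)=-\lambda h$,
$$\nabla m(w(\xi))=-\lambda h+(\xi-a)He. \tag{4}$$
The function $\phi=f-\frac\mu2\|\cdot-y\|^2$ is convex and $L$-smooth, and it is minimized at $y$. Hence $\langle\nabla\phi(w),w-y\rangle\ge\|\nabla\phi(w)\|^2/L$. For $d-2R\le\xi\le d$, this gives
$$-F'(\xi)\ge\mu(d-\xi)+\frac{\langle\nabla f(w(\xi)),e'\rangle^2}{2LR}.$$

Let $\xi_0=\max\{a,0\}$, and suppose that $I=[\xi_0-\tau,\xi_0+\tau]$ satisfies $\xi_0+\tau\le d$. Then $I\subset[d-2R,d]$. By (2) at the endpoints of $I$ and by (4), the average of $F'$ over $I$ is at least $-\lambda a+(\xi_0-a)e^\top He-L_HE$, where
$$E=\frac{\|w(\xi_0+\tau)-x\|^3+\|w(\xi_0-\tau)-x\|^3}{12\tau}.$$
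Let $q$ be the average of $\langle\nabla f(w(\xi)),e'\rangle$ over $I$. Comparing the two estimates and using Jensen's inequality,
$$\mu r-\lambda a\le L_HE-J,\qquad J\triangleq(\xi_0-a)(e^\top He-\mu)+\frac{q^2}{2LR}\ge0. \tag{5}$$

**Case 1: $d\le R/3$.** Apply (2) and (4) at $y$, where $\nabla f(y)=0$. This gives
$$\mu r-\lambda a\le L_HR^2/2\le(1+\gamma)\lambda R/\sqrt3\le2\lambda R/3\le\lambda(R-d).$$

**Case 2: $R/3<d<R/\sqrt3$.** Here $d<r$, so $\xi_0=0$. Take $\tau=d$. Since $d(R-d)\ge2R^2/9$,
$$L_HE=\frac{L_HR^3}{6d}\le\frac{(1+\gamma)\lambda R^2}{3\sqrt3\,d}\le\frac{2\lambda R^2}{9d}\le\lambda(R-d),$$
and (3) follows from (5).

**Case 3: $d\ge R/\sqrt3$.** Put $S^2=b^2+\xi_0^2$ and $\tau=S/\sqrt2$. We check that $\xi_0+\tau\le d$. If $a\le0$, this follows from $b^2\le2d^2$. If $a>0$, then $S^2=R^2-r^2-2ra<2r^2$, so $\tau<r=d-a$. If $S=0$, then $w(\xi_0)=x$, and (5) holds with $E=0$ by evaluating at that point.

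For $S>0$, the squared distances in $E$ are $\frac32S^2(1\pm j)$, where $j^2=8\xi_0^2/(9S^2)$. Since $\sqrt{1\pm j}\le1\pm j/2$, we have $(1+j)^{3/2}+(1-j)^{3/2}\le2+j^2$. Hence
$$E\le\rho S^2(1+j^2/2)=\rho\big(b^2+\tfrac{13}9\xi_0^2\big).$$
Using $\xi_0\le\alpha R$ and $\lambda\alpha\le\mu$ in (5), we get
$$\mu r-\lambda a\le(1+\gamma)\frac{\lambda b^2}{2R}+\mu\alpha R-J. \tag{6}$$
Note that $R-d=b^2/(R+d)\ge b^2/(2R)$. If $(1+\gamma)(R+d)\le2R$, then (6) implies (3). Otherwise $d>R(1-\gamma)/(1+\gamma)$, so $b^2\le4\gamma R^2\le R^2/16$. In that case it suffices to show
$$\gamma\lambda b^2/(2R)\le J+\mu\alpha R.$$

First, $\xi_0-a\le R$. This is trivial for $a\ge0$, and for $a<0$ inequality (5) gives $\lambda|a|\le L_H\rho b^2\le\lambda R$.

Next, the average of $\|w(\xi)-x\|^2$ over $I$ is $7S^2/6$. So (2) and (4) give
$$\big|q+\lambda b-(\xi_0-a)e'^\top He\big|\le\tfrac7{12}L_HS^2\le\lambda S^2/R\le\lambda b/4+\lambda\alpha^2R.$$
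Since $0\preceq H-\mu I\preceq LI$, we have $(e'^\top He)^2\le L(e^\top He-\mu)$. Therefore $|q|+(\xi_0-a)|e'^\top He|\le\sqrt{4LRJ}$, and
$$\tfrac34\lambda b\le\sqrt{4LRJ}+\lambda\alpha^2R.$$
Squaring and using the definition of $\gamma$,
$$\frac{\gamma\lambda b^2}{2R}\le\frac{64\gamma L}{9\lambda}J+\frac{16}9\gamma\lambda\alpha^4R\le J+\mu\alpha R.\qquad∎$$

To prove Theorem 2, we need a lemma on a single round of ORN. Write $R_t=\|x_t-x_t^*\|$ and $r_t=\|x_{t+1}-x_t^*\|$.

**Lemma 7.** Suppose that $\frac{\sqrt3}2L_HB\le\zeta(1+\gamma(\zeta))$ and $R_t\le B$. Then
$$r_t\le(1-\alpha)R_t,\qquad f_t(x_t)-f_t(x_t^*)\le(80L+129\zeta)(R_t^2-r_t^2).$$

*Proof.* Drop the index $t$, and write $z=x_{t+1}$, $y=x_t^*$, $h=z-x$ and $s=\|h\|$. Lemma 1 applies to both possible values of $\lambda$, so $r\le R$. By convexity and (2),
$$0\le\langle\nabla f(z),z-y\rangle\le\tfrac\lambda2(R^2-r^2-s^2)+\tfrac{L_H}2s^2R. \tag{7}$$
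Since $L_HB\le1.2\zeta$, it follows that $R^2-r^2\ge0.4s^2$ whenever $\lambda=2\zeta$ or $R\le B/2$.

If $\lambda=2\zeta$, then $s^2\ge5\alpha B^2$. Thus $r^2\le(1-2\alpha)R^2\le(1-\alpha)^2R^2$.

If $\lambda=\zeta$, the contraction is Lemma 1. The step is at most twice as long as the rejected one, so $s^2\le20\alpha B^2$. When $R>B/2$, this is at most $80\alpha R^2\le80(R^2-r^2)$.

In all cases, then, $s^2\le80(R^2-r^2)$. Convexity and (7) give
$$f(x)-f(y)\le h^\top(H+\lambda I)h+\langle\nabla f(z),z-y\rangle\le(L+1.6\zeta)s^2+\zeta(R^2-r^2),$$
which proves the second claim. ∎

### Proof of Theorem 2

Let $\delta_1=R_1$, let $\delta_t=\|x_t^*-x_{t-1}^*\|$ for $t\ge2$, and let $r_0=0$. Then $R_t\le r_{t-1}+\delta_t$.

*Part 1.* Here $\zeta\le L/8$. Also $\sigma<2$, because $\sigma=2$ forces $\Gamma>\kappa$. By (1),
$$\zeta(1+\gamma(\zeta))=8\mu\Gamma(1+\Gamma/\kappa)=8\mu\Gamma\sigma+8\mu\ge\mu\sigma(8\Gamma+3)=\tfrac{\sqrt3}2L_HB.$$
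Since $\alpha B=\delta$, Lemma 7 and induction give $R_t\le B$ and $R_{t+1}\le(1-\alpha)R_t+\delta_{t+1}$. By Minkowski's inequality, for $p\ge1$,
$$\sum_tR_t^p\le\alpha^{-p}\sum_t\delta_t^p. \tag{8}$$
By the Cauchy–Schwarz inequality and (8),
$$\sum_t(R_t^2-r_t^2)\le\sum_t(R_t^2-r_{t-1}^2)\le2\sum_tR_t\delta_t\le\frac2\alpha\sum_t\delta_t^2. \tag{9}$$
The claim follows from Lemma 7, since $80L+129\zeta\le100L$ and $1/\alpha=8\Gamma+3$.

*Part 2.* Let $\eta=1/(2L)$ and $\Delta_t=f_t(x_t)-f_t(x_t^*)$. Strong convexity and $\|g_t\|^2\le2L\Delta_t$ give
$$r_t^2\le(1-\eta\mu)R_t^2-\eta\Delta_t.$$
Also $(1-\eta\mu)R_t^2\le r_{t-1}^2+\delta_t^2/(\eta\mu)$. Summing over $t$ gives $\mathbf{Reg}^d_T\le4L\kappa\sum_t\delta_t^2$, and $4\kappa<256\Gamma$. ∎

### Proofs of Corollaries 3 and 4

We have $\zeta_t=\frac{\sqrt3}2L_HB_t$, and $R_1\le B_1$ by strong convexity. Put $\alpha_t=\mu/(\zeta_t+3\mu)$. Since $B_t\ge\bar B$,
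$$\alpha_tB_t=\frac{\delta_*B_t}{B_t+3\delta_*}\ge\delta_*\Big(1-\frac{3\delta_*}{\bar B}\Big)=\delta+\frac{(1-\sigma)\delta_*}2 .$$
Lemma 7 and induction give $R_t\le B_t$.

After at most $\lceil2B_1/((1-\sigma)\delta_*)\rceil$ rounds, $B_t=\bar B$. From then on $\zeta_t=6\mu/(1-\sigma)$ and $1/\alpha_t\le9/(1-\sigma)$. The earlier rounds contribute a constant. Applying Lemma 7 and (9) to the later rounds proves Corollary 3.

For Corollary 4, the bound (2) at $x_t^*$ shows that the exact Newton step from $\hat x_t$ lands within $\frac{L_H}{2\mu}\|\hat x_t-x_t^*\|^2$ of $x_t^*$. As in [1], smoothness then gives
$$\mathbf{Reg}^d_T\le LD'_T+L\Big(\frac{L_H}{2\mu}\Big)^2\sum_t\|\hat x_t-x_t^*\|^4.$$
Apply (8) with $p=4$ to the later rounds. ∎

For Theorem 5, we would like to use the cubic $-\rho u^2v$. Its Hessian is exactly $1$-Lipschitz, and its gradient and Hessian at the origin reveal nothing about the direction $v$. However, it is not convex and its Hessian is unbounded. The next lemma repairs both defects, with a loss only linear in the size of the region used.

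**Lemma 8.** There are absolute constants $A\ge1$ and $\varepsilon_0\in(0,1)$ such that, for all $0<\xi<\varepsilon\le\varepsilon_0$, some $C^2$ function $\Phi:\mathbb R^2\to\mathbb R$ satisfies:

1. $-\xi I\preceq\nabla^2\Phi\preceq AI$, and $\nabla^2\Phi$ is $1$-Lipschitz.
2. Near the origin, $\Phi(u,v)$ is a positive multiple of $u^2$.
3. $-\partial_v\Phi(u,v)\ge\rho u^2/(1+A\varepsilon)$ whenever $\xi\le\|(u,v)\|\le\varepsilon$.

*Proof.* Write $p=(u,v)$, $\varpi=\min\{\|p\|,1\}$ and $\partial_\pm=\pm\sqrt2\,\partial_u+\partial_v$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $K_1,\dots,K_5$ are large absolute constants chosen in order.

We use Banach's theorem that the norm of a symmetric trilinear form $Q$ on a Euclidean space equals $\max_{\|w\|=1}Q[w,w,w]$. The functions we construct have locally Lipschitz Hessians, so it suffices to bound their third derivatives almost everywhere.

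**Step 1: a perturbation.** We construct a $C^3$ function $\chi$ with
$$\|D^j\chi\|\le C\varpi\|p\|^{3-j}\ \ (0\le j\le3),\qquad\partial_\pm^3\chi\ge c\varpi,\qquad\chi_{vv}\ge c\varpi\|p\|. \tag{10}$$
Let $k$ vanish on $(-\infty,0]$, with $k'''(s)=\min\{s,1\}$ for $s\ge0$. For $v<0$, let
$$W=\frac{(v^2-u^2/2)^2}{1-v}.$$
The quantity $j_\pm=v\mp u/\sqrt2$ is constant along $\partial_\pm$, and $W=j_\pm^2(2v-j_\pm)^2/(1-v)$. Hence
$$\partial_\pm^3W=\frac{6j_\pm^2(2-j_\pm)^2}{(1-v)^4}\ge0.$$
With $U=v^2-u^2/2$, we have $U/(1-v)\le|v|$, and so
$$W_{vv}=\frac2{1-v}\Big[\Big(2|v|-\frac U{1-v}\Big)^2+2U\Big]\ge\frac{2(3v^2-u^2)}{1-v}.$$
Thus $W_{vv}\ge c\varpi\|p\|$ on the cone $\mathcal K=\{|u|\le-1.6v\}$.

Let $\omega$ be homogeneous of degree zero and smooth away from the origin. Choose it equal to $1$ on $\{|u|\le-1.8v\}$ and to $0$ outside $\{|u|\le-2v\}$. Define
$$\chi=-k(-v)+K_1\,\omega W+K_2\big[k(1.5v+u)+k(1.5v-u)\big].$$
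Each of the three terms satisfies the upper bounds in (10). Since $1.5>\sqrt2$, the derivatives $\partial_\pm^3$ and $\partial_v^2$ of the last term are nonnegative everywhere.

On $\mathcal K$, the first term gives $\partial_\pm^3\chi\ge k'''(-v)\ge c\varpi$. For large $K_1$, the second term gives the bound on $\chi_{vv}$ there. Outside $\mathcal K$ we have $1.5v+|u|\ge c\|p\|$, so for large $K_2$ the last term gives both lower bounds. This proves (10).

**Step 2: slack in the Lipschitz constant.** The third derivative of $-\rho u^2v$ in a unit direction $w$ is $-6\rho w_1^2w_2$. Its maximum is $1$, attained only at $w=-(\pm\sqrt2,1)/\sqrt3$.

By (10), $D^3\chi[w,w,w]\le-c\varpi$ on a fixed neighborhood of these two directions. Outside that neighborhood, $-6\rho w_1^2w_2\le1-c$. So for a small absolute $\eta>0$, the function $S_0=-\rho u^2v+\eta\chi$ satisfies
$$\|D^3S_0\|\le1-c\varpi,\qquad(S_0)_{vv}\ge c\varpi\|p\|.$$

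**Step 3: a bounded Hessian.** Fix a smooth $\vartheta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $\beta\le1/2$, let $\theta_\beta(p)=\vartheta(\beta\log\|p\|)$. If $\|D^j\psi\|\le C\|p\|^{3-j}$ for $j\le3$, then the product rule gives
$$\|D^j(\theta_\beta\psi)-\theta_\beta D^j\psi\|\le C\beta\|p\|^{3-j}. \tag{11}$$
The same holds for every dilate of $\theta_\beta$.

For $\Lambda\ge1$, let $N_\Lambda(p)=\pi_\Lambda(u+v)+\pi_\Lambda(u-v)$, where $\pi_\Lambda(0)=\pi_\Lambda'(0)=0$ and $\pi_\Lambda''(s)=\min\{(|s|-2)_+,\Lambda\}$. This function is convex and vanishes on the unit disc. It also satisfies
$$\|\nabla^2N_\Lambda\|\le C\Lambda,\qquad\|D^3N_\Lambda\|\le C,\qquad(N_\Lambda)_{vv}\ge\min\{(\|p\|-2)_+,\Lambda\}.$$

Set $S_1=\theta_\beta S_0+K_3\beta N_\Lambda$ with $\Lambda=e^{2/\beta}$. Where $\theta_\beta$ varies, $(N_\Lambda)_{vv}\ge\|p\|/2$. So by (11), a constant $K_3$ independent of $\beta$ ensures $(S_1)_{vv}\ge\beta\|p\|$ there. For $\|p\|\ge1$ we have $\|D^3S_1\|\le1-c+C\beta$. Fixing a small absolute $\beta$, we obtain $S_1=S_0$ on the unit disc, and everywhere
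$$\|D^3S_1\|\le1,\qquad\|\nabla^2S_1\|\le C\varpi,\qquad(S_1)_{vv}\ge c\varpi^2.$$

**Step 4: convexity.** For $\varepsilon\le e^{-4}$, let $P=-\rho u^2v+u^2v^2$ and
$$S_2=S_1+\theta_{1/2}(p/\varepsilon)\,(u^2v^2-\eta\chi)+K_4\varepsilon^4N_1(p/\varepsilon)+K_5u^2.$$
The two middle terms have Hessians of size $O(\varepsilon^2)$ and third derivatives of size $O(\varepsilon)$. Hence $\|D^3S_2\|\le1+C\varepsilon$.

For $\|p\|\ge e^2\varepsilon$ and large $K_4$, the two middle terms together have nonnegative second derivative in $v$. In that region,
$$(S_2)_{vv}\ge c\varpi^2,\qquad|(S_2)_{uv}|\le C\varpi,\qquad(S_2)_{uu}\ge2K_5-C.$$
For $\|p\|\le e^2\varepsilon$, the function $S_2$ equals $P+K_5u^2$ plus a convex function, and
$$P_{vv}=2u^2,\qquad|P_{uv}|\le C|u|,\qquad|P_{uu}|\le C.$$
In both regions, a large absolute $K_5$ makes the Hessian positive semidefinite. So $S_2$ is convex and $\|\nabla^2S_2\|\le C$. Moreover, $S_2=P+K_5u^2$ for $\|p\|\le\varepsilon$.

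**Step 5: flattening.** Let $S_3=S_2-\theta_\varepsilon(p/\nu)P$. Choose $\nu>0$ so small that the subtracted term is supported in $\|p\|<\xi$ and has Hessian norm at most $\xi$.

On that support, $S_3=(1-\theta_\varepsilon(p/\nu))P+K_5u^2$. By (11), $\|D^3S_3\|\le1+C\varepsilon$ everywhere. Then $\Phi=S_3/(1+C\varepsilon)$ has properties 1 and 2. Property 3 follows from $-P_v=(\rho-2v)u^2$, for large $A$ and small $\varepsilon_0$. ∎

### Proof of Theorem 5

Fix the absolute constant $c_0=\min\{\varepsilon_0/(48A),\,1/(72A^2)\}$.

If $c_0\Gamma<1$, we use random quadratics, as in [3]. Take $f_t(x)=\frac L2\|x-x_t^*\|^2$, where $x_t^*$ is a random walk from the origin with independent steps $\pm\delta$ along a fixed axis. Then $\mathbb E\|x_t-x_t^*\|^2\ge\delta^2$, and both bounds follow.

Now assume $c_0\Gamma\ge1$. Then $\kappa\ge\Gamma/2\ge4$, and $\sigma\ge1-1/\Gamma\ge1/2$ by (1). If $\delta>2\delta_*$, decrease $L_H$ until $\delta=2\delta_*$. This shrinks $\mathcal F$ and leaves $\Gamma$ unchanged. Rescale so that $\mu=L_H=1$ and $L=\kappa$. Then $\sigma=2\rho\delta$ and $\delta\le3$.

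**Parameters.** Set
$$\ell=\frac\kappa{2A+2},\qquad\bar r=c_0\Gamma\delta\ge\delta,\qquad\varepsilon=\frac{2\bar r}\ell\le24Ac_0\frac\Gamma\kappa .$$
Then $\varepsilon\le\varepsilon_0$ and $(1+\varepsilon)(1+A\varepsilon)\le1+3A\varepsilon\le1+\Gamma/\kappa$. Apply Lemma 8 with some $\xi<\varepsilon$ such that $\xi\ell\le\min\{\varepsilon,\delta\}$, and put $\Psi(p)=\ell^3\Phi(p/\ell)$. The Hessian of $\Psi$ is $1$-Lipschitz and lies between $-\varepsilon I$ and $A\ell I$.

For an integer $T_0\ge2\bar r/\delta$, define
$$r_t=t\bar r/T_0\quad(0\le t\le T_0),\qquad s_t=\sqrt{(r_{t-1}+\delta)^2-r_t^2}\quad(1\le t\le T_0).$$
Then $s_t^2\ge r_t\delta+\delta^2/4$.

As $T_0\to\infty$, the difference $\rho s_t^2-(\sigma r_t+\sigma\delta/2)$ tends to zero uniformly in $t$. On the other hand, (1) gives
$$(1+\Gamma/\kappa)r_t=\sigma r_t+r_t/\Gamma\le\sigma r_t+c_0\delta.$$
Since $c_0<\sigma/2$, we can fix $T_0$ so that $(1+\Gamma/\kappa)r_t\le\rho s_t^2$ for all $t$.

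We have $\|(s_t,r_t)\|=r_{t-1}+\delta\in[\xi\ell,\varepsilon\ell]$. So property 3 gives $-\Psi_v(s_t,r_t)\ge(1+\varepsilon)r_t$. Choose $a_t\in[0,1]$ and $b_t\in\mathbb R$ with
$$(1+\varepsilon)r_t+a_t\Psi_v(s_t,r_t)=0,\qquad b_t=(1+\varepsilon+\ell)s_t+a_t\Psi_u(s_t,r_t). \tag{12}$$

**One block of losses.** Draw a uniformly random orthonormal frame $e_1,\dots,e_{T_0+1}$ in $\mathbb R^n$. Define
$$w_{T_0+1}=e_{T_0+1},\qquad w_t=\frac{s_te_t+r_tw_{t+1}}{r_{t-1}+\delta},\qquad z_t=\sum_{j\le t}s_je_j.$$
Each $w_t$ is a unit vector in the span of $e_t,\dots,e_{T_0+1}$. With $u=\langle x,e_t\rangle$ and $v=\langle x,w_{t+1}\rangle$, let
$$f_t(x)=\tfrac{1+\varepsilon}2\|x-z_{t-1}\|^2+\tfrac\ell2u^2+a_t\Psi(u,v)-b_tu.$$
Its Hessian is $1$-Lipschitz and lies between $I+\ell e_te_t^\top$ and $(2+\kappa/2)I\preceq\kappa I$. Thus $f_t\in\mathcal F$.

By (12), the minimizer is $x_t^*=z_t+r_tw_{t+1}$. With $x_0^*=0$, it follows that $x_t^*-x_{t-1}^*=\delta w_t$, so the sequence has speed $\delta$. The lower bound on the Hessian also gives
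$$f_t(x)-f_t(x_t^*)\ge\tfrac\ell2(u-s_t)^2+\tfrac12\|x-x_t^*\|^2. \tag{13}$$

Choose $\nu\in(0,\delta/4]$ such that $\Psi$ is a multiple of $u^2$ on the disc of radius $\nu$. Call $x$ *uninformative* in round $t$ if $u^2+v^2<\nu^2$. Since $s_t\ge\delta/2$, such a point has regret at least $\ell s_t^2/8\ge\ell r_t\delta/8$. Its distance from $x_t^*$ is at least $r_{t-1}+\delta-\nu\ge r_t$. So if all $T_0$ actions are uninformative, then
$$\mathbf{Reg}^d_{T_0}\ge\frac{T_0\ell\bar r\delta}{16},\qquad\sum_{t\le T_0}\|x_t-x_t^*\|^2\ge\frac{T_0\bar r^2}3. \tag{14}$$
Since $\|x_t^*\|\le T_0\delta$, inequality (13) provides a radius $D=D(\kappa,\sigma)$ such that a single action of norm greater than $D$ also implies (14).

**What the learner sees.** Let $\tilde f_t$ be $f_t$ with $\Psi$ replaced everywhere by the multiple of $u^2$ that it equals near the origin. Then $\tilde f_t$ depends only on $e_1,\dots,e_t$. Let $\tilde x_t$ be the learner's actions against $\tilde f_1,\tilde f_2,\dots$, with the same internal randomness.

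Condition on that randomness and on $e_1,\dots,e_{t-1}$. Then $\tilde x_t$ is fixed, while each of $e_t$ and $w_{t+1}$ is uniform on the unit sphere of a subspace of dimension $n-t+1$. By Markov's inequality,
$$\Pr\big[\|\tilde x_t\|\le D\text{ and }\tilde x_t\text{ is informative}\big]\le\frac{2D^2}{(n-T_0)\nu^2}.$$
For $n\ge n_0(\kappa,\sigma)$, with probability at least $1/2$, none of these $T_0$ events occurs.

The functions $f_t$ and $\tilde f_t$ agree near every uninformative point. So on this outcome, $x_t=\tilde x_t$ up to and including the first action of norm greater than $D$, if there is one. Either such an action occurs or all actions are uninformative. In both cases (14) holds.

**Repeating the block.** Concatenate $\lfloor T/T_0\rfloor$ blocks with independent frames, translating each to start at the last minimizer of the previous block. Repeat the final loss in any remaining rounds. The argument applies to each block conditionally on the earlier ones, and the full blocks cover at least $T/2$ rounds. Since
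$$\ell\bar r\delta=\frac{c_0}{2A+2}\,\kappa\Gamma\delta^2,\qquad\bar r^2=c_0^2\Gamma^2\delta^2,$$
both bounds follow from (14). ∎

## References

[1] T.-J. Chang and S. Shahrampour. Unconstrained online optimization: Dynamic regret analysis of strongly convex and smooth problems. arXiv:2006.03912, 2020.

[2] A. Mokhtari, S. Shahrampour, A. Jadbabaie and A. Ribeiro. Online optimization in dynamic environments: Improved regret rates for strongly convex problems. CDC, 2016.

[3] L. Zhang, T. Yang, J. Yi, R. Jin and Z.-H. Zhou. Improved dynamic regret for non-degenerate functions. NeurIPS, 2017.

[4] A. Lesage-Landry, J. A. Taylor and I. Shames. Second-order online nonconvex optimization. arXiv:2001.10114, 2020.

[5] P. Zhao and L. Zhang. Improved analysis for dynamic regret of strongly convex and smooth functions. L4DC, 2021.

[6] L. Madden, S. Becker and E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. arXiv:2003.02400, 2020.

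[7] R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM Journal on Optimization, 2013.

[8] K. Mishchenko. Regularized Newton method with global $O(1/k^2)$ convergence. arXiv:2112.02089, 2021.

[9] A. Rubbens, N. Bousselmi, J. M. Hendrickx and F. Glineur. Performance estimation of second-order optimization methods on classes of univariate functions. arXiv:2506.22764, 2025.

[10] Y. Arjevani, O. Shamir and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. arXiv:1705.07260, 2017.

[11] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[12] C. Guille-Escuret, B. Goujaud, A. Ibrahim and I. Mitliagkas. Gradient descent is optimal under lower restricted secant inequality and upper error bound. NeurIPS, 2022.

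[13] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
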